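# When to Exploit Is to Explore: How Fast Pessimism Learns in Offline-to-Online Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline-to-online algorithms rely on pessimism for protection and on optimism for learning. We study what pessimism learns by itself when a lower-confidence-bound (LCB) policy is refitted on its own growing dataset. We work with contextual bandits with i.i.d. contexts and Gaussian noise.

For every compact reward class, a deterministic growth process bounds the time at which this policy becomes optimal at each context. A companion process limits every *δ-safe* learner, meaning one that replaces the baseline by a non-improving action with probability at most δ, provided δ is polynomially small in the horizon. The two processes coincide when the baseline's value is known and at most one action beats it at each context. In that case, if log(1/δ) dominates the complexity of the class, LCB is instance-optimal: its regret exceeds that of any $\delta^{1+\varepsilon}$-safe learner by at most $3/T$.

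For Lipschitz rewards in dimension $d$, learning spreads from the offline data along shortest paths in the metric $\Delta(x)^{-(d+3)}\,ds$, where $\Delta$ is the reward gap. With two actions and a strictly valid Lipschitz bound, no safe learner is faster away from the offline data, up to constants. Under a geometric condition on the optimal regions, LCB attains the unconstrained minimax rate up to logarithms, with no exploration.

## 1 Introduction

A common way to improve a deployed system is to fit a cautious policy to the logs, deploy it, add the new observations to the logs, and repeat. This is attractive when no individual should knowingly receive a worse action for the sake of gathering information.

The theory of offline-to-online learning gives little reason to expect this loop to work. In a multi-armed bandit, an arm that LCB rejects receives no new data and can be rejected forever. Sentenac et al. (2025) and the COPB algorithm (Anonymous, 2027) therefore add optimistic exploration, paid for by a tolerance $\alpha$ for falling behind a baseline. Their overhead bounds scale as $1/\alpha$. Remark 1 of the COPB paper considers the continually refitted, or *hybrid*, LCB rule, and sets it aside because its regret can be linear.

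Contexts change this picture. Suppose the offline data show that a new action helps one group of users. Serving that group produces evidence about similar users, and serving those users produces evidence about others. This leads to our question: *when does exploitation alone reach the optimal policy, how long does it take, and could an equally cautious learner be faster?*

The answer cannot come from a static allocation of samples, as in classical instance-dependent theory. The samples a cautious learner may collect depend on those it already has. We describe this feedback by a deterministic growth process. Our contributions are as follows.

- **Learning times for every compact class.** We bound the time at which hybrid LCB becomes optimal at each context (Theorem 1). For polynomially small δ, we prove a speed limit for all δ-safe learners, with any number $K$ of actions and an unknown baseline value. It is attained up to a factor $K$ and a change of evidence threshold (Theorem 2).
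- **Instance optimality of pessimism.** Suppose the baseline's value is known and at most one action beats it at each context. Then hybrid LCB matches the speed limit with leading constant one, once log(1/δ) dominates the class complexity (Theorem 3). We also identify exactly where the growth process stops (Theorem 4).
- **A geodesic law for Lipschitz rewards.** We solve the growth process up to constants, with no entropy factor. The upper bound holds for all $K$. The lower bound holds for two actions, away from the offline data and with slack in the Lipschitz constant (Theorems 5 and 6). Table 1 gives two consequences.

| Lipschitz instances | Learner | Regret |
|---|---|---|
| Margin exponent $\theta\in[0,1]$ | Unconstrained minimax rate (Rigollet & Zeevi, 2010; Perchet & Rigollet, 2013) | $T^{1-\frac{1+\theta}{d+2}}$ |
| Same, with optimal regions accessible from the offline data | LCB with no exploration (Corollary 1) | $T^{1-\frac{1+\theta}{d+2}}$ |
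| Two actions, quasi-concave advantage, one pilot site | Best safe learner; attained by pessimism (Corollary 2) | $T^{1-\frac1{d+3}}$ |

Table 1: Regret rates, omitting constants and logarithms.

**Organization.** Section 2 gives the model and Section 3 the algorithm and growth process. Section 4 treats general classes and Section 5 Lipschitz rewards. Section 6 concludes. Related work and all proofs are in Section 7.

## 2 Problem Setup

### 2.1 Notation

We write $(u)_+=\max\{u,0\}$ and set $\inf\emptyset=\infty$. Online rounds are numbered $t=0,\dots,T-1$. Ties between actions go to the smallest index.

### 2.2 Offline-to-Online Contextual Bandits

Contexts $x_t\in\mathcal X$ are i.i.d. with law $P$. The actions are $0,\dots,K-1$. Action $0$ is the *baseline*, that is, whatever the incumbent policy does.

The mean reward $f$ belongs to a known class $\mathcal F$ of measurable functions from context–action pairs to $[0,1]$. We assume that $\mathcal F$ is compact in the supremum norm. Each observation of $(x,a)$ equals $f(x,a)+\xi$, with independent noise $\xi\sim\mathcal N(0,1)$.

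The offline data are observations at $N$ arbitrary fixed pairs $(z_i,b_i)$. In round $t$, the learner chooses a policy $\pi_t$ from its $N+t$ observations and a random seed. It then sees $x_t$ and plays $a_t=\pi_t(x_t)$.

Let $a^\star(x)$ be the optimal action and $f^\star(x)$ its value. Define

$$\Delta(x)=f^\star(x)-\max_{a\ne a^\star(x)}f(x,a),\qquad \Delta_0(x)=f^\star(x)-f(x,0),$$

$$R_T=\mathbb E\sum_{t<T}\big(f^\star(x_t)-f(x_t,a_t)\big).$$

**Definition 1.** A learner is *δ-safe* if, for all $g\in\mathcal F$, $t$, $x$ and $a\neq0$,

$$g(x,a)\le g(x,0)\quad\Longrightarrow\quad \mathbb P_g(\pi_t(x)=a)\le\delta .$$

This is baseline protection with zero tolerance, applied to each individual. We say that *the baseline is known* if all $g\in\mathcal F$ have the same $g(\cdot,0)$.

## 3 Hybrid Pessimism and Its Growth Process

Let $M(\epsilon)$ be the size of a smallest $\epsilon$-net of $\mathcal F$ contained in $\mathcal F$, and put

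$$H_t=\min_{\epsilon\in\{0,1,1/2,1/3,\dots\}}\{\log M(\epsilon)+4\epsilon(N+t)\}.$$

This quantity is nondecreasing in $t$. It is at most $\log|\mathcal F|$ for finite classes and is $o(N+t)$ for every compact class.

**Algorithm 1: Hybrid LCB (HLCB).** For $t=0,1,\dots$:

1. Compute $Q_t(g)=\frac12\sum(y-g(x,a))^2$ over all observations so far.
2. Set $\mathcal F_t=\{g:Q_t(g)-\min_{\mathcal F}Q_t\le H_t+\log(2(t+1)^2/\delta)\}$.
3. Play $\pi_t(x)=\arg\max_a\min_{g\in\mathcal F_t}g(x,a)$.

The algorithm needs neither $T$ nor $P$.

To analyze it, assign to each pair $(x,a)$ a closed set $\mathrm{Alt}(x,a)\subseteq\mathcal F$ of models that must be ruled out before the pair is used. Given a threshold $\beta\ge0$, define

$$I_0(g)=\tfrac12\sum_{i\le N}(f-g)^2(z_i,b_i),$$

$$S_t=\{(x,a):I_t(g)>\beta\text{ for all }g\in\mathrm{Alt}(x,a)\},$$

$$I_{t+1}(g)=I_t(g)+\tfrac12\int\sum_{a:(x,a)\in S_t}(f-g)^2(x,a)\,dP(x).$$

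Thus $I_t(g)$ is the evidence against $g$, and only admitted pairs generate new evidence. The sets $S_t$ increase. The *arrival time* of $(x,a)$ is the first $t$ with $(x,a)\in S_t$. We use two rules.

- **Pessimistic rule.** Take $\mathrm{Alt}(x,a)=\{g:g(x,a)\le\max_{b\ne a}f(x,b)\}$. Its arrival times are denoted $\tau_\beta(x,a)$.
- **Safe rule.** Take $\mathrm{Alt}(x,0)=\emptyset$, and $\mathrm{Alt}(x,a)=\{g:g(x,a)\le g(x,0)\}$ for $a\ne0$. Its arrival times are denoted $\sigma_\beta(x,a)$.

Since $I_t(f)=0$, a pair with $f\in\mathrm{Alt}(x,a)$ never arrives. In particular, only uniquely optimal actions arrive under the pessimistic rule. By induction on $t$, arrival times are nondecreasing in $\beta$ and nonincreasing in $I_0$.

Summing the recursion gives

$$I_t(g)=I_0(g)+\tfrac12\int\sum_a(t-\tau_\beta(x,a))_+\,(f-g)^2(x,a)\,dP(x),\tag{1}$$

and likewise with $\sigma_\beta$ under the safe rule.

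## 4 Regret Analysis

Fix $T\ge 1$ and any $\gamma\in(0,1/2]$. Set

$$\iota=3\log(2KT),\qquad\Gamma=H_T+\iota,$$

$$\beta_+=\frac{\log(1/\delta)+4\Gamma/\gamma}{1-\gamma},\qquad \beta_-=\frac{\log(1/\delta)-3\iota/\gamma}{1+\gamma}.$$

**Theorem 1 (Learning time of pessimism).** *With probability at least $1-\delta-T^{-2}$, HLCB has $\pi_t(x)=a^\star(x)$ whenever $\tau_{\beta_+}(x,a^\star(x))\le t<T$. Moreover,*

$$\boxed{R_T\le\int\bar\Delta(x)\min\{T,\tau_{\beta_+}(x,a^\star(x))\}\,dP(x)+\delta T+\frac1T,}$$

*where $\bar\Delta=f^\star-\min_af(\cdot,a)$. If the baseline is known, HLCB is δ-safe and the bound holds with $\bar\Delta=\Delta_0$.*

**Theorem 2 (Speed limit for safe learning).** *Suppose $\beta_-\ge0$. For every δ-safe learner, with probability at least $1-T^{-2}$ we have $t\ge\sigma_{\beta_-}(x_t,a_t)$ for all $t<T$. Hence*

$$\boxed{R_T\ge\int\Delta(x)\min\{T,\sigma_{\beta_-}(x,a^\star(x))\}\,dP(x)-\frac1T.}$$

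*Conversely, call $(x,a)$ certified if $a=0$ or if $g(x,a)>g(x,0)$ for all $g\in\mathcal F_t$. There is a δ-safe learner that, with probability at least $1-T^{-2}$, has certified every $(x,a)$ at all times $K\sigma_{\beta_+}(x,a)\le t<T$.*

**Theorem 3 (Pessimism is instance-optimal).** *Suppose that the baseline is known and that, under $f$, at most one action is strictly better than the baseline at each context. The second condition is automatic when $K=2$. Then $\sigma_\beta(x,a)=\tau_\beta(x,a)$ for all $a\ne0$, and the following hold.*

*(a) Let $\varepsilon\in(0,1]$ and $\log(1/\delta)\ge256\,\Gamma/\varepsilon^2$. Every $\delta^{1+\varepsilon}$-safe learner $\mathsf A$ with the same offline design satisfies*

$$\boxed{R_T(\mathrm{HLCB})\le R_T(\mathsf A)+3/T.}$$

*(b) Let $\beta_->0$ and $c=(\beta_++\frac12)/\beta_-$, with $\Gamma$ computed from HLCB's dataset. Let $\mathsf A$ be δ-safe. If HLCB's offline evidence $I_0$ is pointwise at least $c$ times that of $\mathsf A$, then*

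$$R_T(\mathrm{HLCB})\le c\,\big(R_T(\mathsf A)+1/T\big)+3.$$

The competitor $\mathsf A$ may be tailored to $f$, $P$ and $T$, provided it is safe on $\mathcal F$. In part (b), a suitable $\gamma$ gives $c\to1$ as $\log(1/\delta)/\Gamma\to\infty$. Taking $\gamma=1/2$ gives $c=O(1+\Gamma/\log(1/\delta))$ whenever $\delta\le(2KT)^{-36}$.

For either rule, call a measurable set $S$ of pairs a *trap* if every $(x,a)\notin S$ has a model $g\in\mathrm{Alt}(x,a)$ with $I_0(g)\le\beta$ and $g=f$ almost everywhere on $S$. Such a model is compatible with the offline data and with everything observable inside $S$.

**Theorem 4 (Where learning stops).** *Under either rule, the pairs with finite arrival time form the smallest trap $S_\infty$. Consequently, for fixed $\beta$, the integrals in Theorems 1 and 2 are $o(T)$ if and only if $(x,a^\star(x))\in S_\infty$ for almost every $x$ of positive weight.*

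**Overall intuition.** Under the assumptions of Theorem 3, every safe action that gives information is also the most rewarding action at its context. The learner gains both reward and information by taking each certified improvement immediately. The same policy is therefore right for short and long horizons.

With a single context, the optimal pair is either admitted at once or never admitted by the pessimistic rule. This is the obstruction familiar from multi-armed bandits.

**Role of δ.** Some polynomial smallness of δ is needed for a speed limit. A learner can explore blindly with probability δ in each round without violating Definition 1.

**Benefit of offline data.** The offline data need only start the process. For example, let $K=2$ with a known baseline. Suppose $P$ has a density and every $g(\cdot,1)$ is real-analytic on a connected open domain.

If $S_0$ admits action 1 on any set of positive probability, then a model agreeing with $f$ on that set equals $f$. By Theorem 4, every context at which action 1 is better has a finite arrival time.

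**Remark 1 (Two improving actions restore the dilemma).** The second assumption of Theorem 3 cannot be dropped. Take two equally likely contexts, no offline data, and two models $f^+$ and $f^-$:

| | Action 0 | Action 1 | Action 2 |
|---|---|---|---|
| Context 1 | $1/4$ | $1$ | $3/4$ under $f^+$, $1/2$ under $f^-$ |
| Context 2 | $1/4$ | $1$ under $f^+$, $0$ under $f^-$ | $0$ |

HLCB never plays an informative pair. Its regret is $0$ under $f^-$ and $3T/8$ under $f^+$. Testing action 2 at context 1 gives a δ-safe learner with regret $O(\log(1/\delta)+\delta T)$ under both.

No learner matches the better of these on both models. A learner with regret $\rho$ under $f^-$ plays an informative pair with probability at most $4\rho$. That probability is the same under $f^+$, where its regret is therefore at least $3T/8-3\rho T$.

**Comparison with COPB.** COPB's cumulative constraint lets gains on some rounds pay for losses on others. In a multi-armed bandit, this allows it to reach arms that cannot be certified in advance. Our results describe what can be learned when such transfers are forbidden.

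## 5 Lipschitz Rewards

Let $\mathcal X=[0,1]^d$ with the supremum norm, and write $B(x,r)$ for its closed balls. Suppose $P$ has a density in $[p_-,p_+]$, with $p_->0$. Let $\mathcal F$ consist of all $[0,1]$-valued functions that are 1-Lipschitz in $x$. No action's value is assumed known.

Put $\ell=\log(2K(N+T)/\delta)$. Constants $c,C,c_1,C_1>0$ depend only on $d$, $p_\pm$, and the parameters $\eta,\kappa,M_0$ when these appear. The values of $c$ and $C$ may change between lines.

We avoid the entropy $H_T$ by using local confidence bounds. For a dyadic cube $Q$ of side $2^{-k}$ holding $n\ge1$ observations of action $a$, let $\bar y$ be their mean and set

$$w=\sqrt{\frac2n\log\frac{8K\,2^{k(d+1)}n^2}{\delta}}.$$

Taking extrema over all such cubes, define

$$L_t(x,a)=\sup_Q\Big\{\bar y-w-\sup_{z\in Q}\|x-z\|\Big\},\qquad U_t(x,a)=\inf_Q\Big\{\bar y+w+\sup_{z\in Q}\|x-z\|\Big\}.$$

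**Local LCB** plays $\arg\max_aL_t(x,a)$. For $K=2$, **Safe Local LCB** plays action 1 exactly when $L_t(x,1)>U_t(x,0)$.

Call $z$ an *$m$-seed* if $\Delta(z)>0$ and $B(z,\Delta(z)/32)$ holds at least $m/\Delta(z)^2$ offline observations of $a^\star(z)$. Define the travel time

$$\boxed{G_m(x)=\Delta(x)^{-(d+2)}+\inf_{\zeta}\int_\zeta\Delta^{-(d+3)}\,ds,}$$

where $\zeta$ ranges over rectifiable curves from an $m$-seed to $x$.

**Theorem 5 (Pessimism spreads along geodesics).** *For any $K$ and any offline design, the following holds for Local LCB with probability at least $1-2\delta$. For all $x$ and $t$ with $C\ell\,G_{C_1\ell}(x)\le t<T$,*

$$\pi_t(x)=a^\star(x)\qquad\text{and}\qquad L_t(x,a^\star(x))\ge f^\star(x)-\Delta(x)/4.$$

**Theorem 6 (The geodesic law is optimal).** *Let $K=2$. Safe Local LCB is δ-safe and satisfies*

$$\boxed{R_T\le C\int\Delta_0\min\{T,\ell\,G_{C_1\ell}\}\,dP+2\delta T.}$$

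*Conversely, suppose that $f$ is $(1-\eta)$-Lipschitz for some $\eta\in(0,1)$, and that $\delta\le(4(N+T))^{-36}$. Then every δ-safe learner satisfies*

$$\boxed{R_T\ge c\int_W\Delta_0\min\{T,\ell\,G_{c_1\ell}\}\,dP-\frac1T.}$$

*Here $W$ is the set of $x$ such that $B(x,\Delta(x)/\eta)$ contains no $c_1\ell$-seed with optimal action 1.*

The exponent has a simple source. Where the gap is $\Delta$, the learner needs about $\ell/\Delta^2$ samples in a ball of radius about $\Delta$. Collecting them takes about $\ell\Delta^{-(d+2)}$ rounds and moves the boundary of the learned region by about $\Delta$.

Call an instance *$\kappa$-accessible* if every $x$ is joined to a $C_1\ell$-seed of gap at least $\kappa$ by a unit-speed curve $\zeta$ with $\zeta(0)=x$ and $\Delta(\zeta(s))\ge\kappa s$. For example, this holds if $\mathcal X$ is a union of convex cells, each containing such a seed, and $\Delta$ is concave on each cell. That requires only $O(\ell/\kappa^2)$ well-placed offline samples per cell.

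**Corollary 1 (The minimax rate without exploration).** *Suppose the instance is $\kappa$-accessible and $P(\Delta\le u)\le M_0u^\theta$ for all $u>0$, where $\theta\in[0,1]$. For any $K$, Local LCB satisfies*

$$R_T\le C\,T(\ell/T)^{\frac{1+\theta}{d+2}}+2\delta T.$$

**Corollary 2 (Safety can cost one dimension).** *Let $K=2$, $T\ge C\ell$ and $\delta\le(4(N+T))^{-36}$. Let the offline data be $N\ge C\ell$ observations of action 1 at the origin. Consider the $\frac12$-Lipschitz instances whose advantage $f(\cdot,1)-f(\cdot,0)$ is quasi-concave and at least $1/8$ at the origin. Among learners that are δ-safe on $\mathcal F$, the minimax regret over these instances is*

$$\Theta\big(\ell^{\frac1{d+3}}\,T^{\frac{d+2}{d+3}}\big),$$

*and Safe Local LCB attains it.*

The power of $T$ is that of unconstrained Lipschitz contextual bandits in dimension $d+1$.

## 6 Conclusion

A pessimistic policy can extend its own coverage, and a deterministic recursion describes how quickly. With a known baseline, at most one improving action per context, and sufficiently high confidence, no comparably safe learner does better. For Lipschitz rewards, the governing quantity is a weighted distance from the offline data.

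With several improving actions, Theorem 2 still bounds certification times from both sides, but Remark 1 rules out a uniformly best learner. Determining the best regret trade-off in that case remains open.

## 7 Appendix

### 7.1 Related Work

**Offline-to-online learning.** Wu et al. (2016) introduced the cumulative budget used by Sentenac et al. (2025) and COPB. Chandak et al. (2026) use such a budget in linear bandits. These methods learn through optimism. In the purely offline problem, Xiao et al. (2021) rule out instance optimality among unrestricted learners. Theorem 3 concerns safe learners and includes the data their decisions generate.

**Safe expansion.** The closest precursor is SafeOpt (Sui et al., 2015), which enlarges a certified set by Lipschitz extrapolation and competes with a reachable closure. The idea of an expanding safe set is theirs. SafeOpt chooses queries to expand that set and has a sufficient sample bound. Stage-wise constraints in linear bandits are studied by Amani et al. (2019) and Moradipari et al. (2020). Thomas et al. (2015) iterate high-confidence policy improvement, and Ben-Michael et al. (2021) study safe improvement by extrapolation. To our knowledge, the matching instance-wise learning times and the metric $\Delta^{-(d+3)}ds$ are new.

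**Learning without exploration.** Greedy rules can succeed in linear models with diverse contexts (Kannan et al., 2018; Bastani et al., 2021). Slivkins et al. (2025) characterize their asymptotic success for finite reward structures. Our traps are related to the self-confirming equilibria of ambiguity-averse agents (Battigalli et al., 2015).

**Techniques.** Least-squares confidence sets are standard (Russo & Van Roy, 2013). The change of measure follows Lai and Robbins (1985) and Graves and Lai (1997), applied here at the first exit from a moving set. For Lipschitz classes, identity (1) resembles the graph eikonal equations of Calder and Ettehad (2022).

### 7.2 Concentration

**Lemma 1.** *Attach a number $h\in[-1,1]$ to each of the first $N+t$ observations. Offline, it is deterministic. In round $s$, it equals $h_s(x_s)$, where the function $h_s$ is determined by the seed and the earlier data. Let*

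$$Z=\sum\big(h^2/2+h\xi\big),\qquad J=\sum_{\rm offline}h^2/2+\sum_{s<t}\int h_s^2/2\,dP.$$

*For $u>0$, each of the events $Z>(1+\gamma)J+2u/\gamma$ and $Z<(1-\gamma)J-2u/\gamma$ has probability at most $e^{-u}$.*

*Proof.* Let $\lambda=\pm\gamma/2$ and $q=\lambda(1+\lambda)$. For one observation, put $v=h^2/2\le1/2$ and let $\bar v$ be its conditional mean given the past. Integrate over $\xi$ and use $e^z\le1+z+z^2$ for $|z|\le1$. Conditionally on the past,

$$\mathbb E\,e^{\lambda(v+h\xi)}=\mathbb E\,e^{qv}\le e^{(q+q^2/2)\bar v}\le e^{(\lambda+2\lambda^2)\bar v}.$$

Hence $\mathbb E\exp(\lambda Z-(\lambda+2\lambda^2)J)\le1$. Apply Markov's inequality for each sign of $\lambda$. ∎

Write $Z_t(g)$ and $J_t(g)$ for these sums when $h=f-g$ at the observed pairs. Then $Z_t(g)=Q_t(g)-Q_t(f)$. Also, $e^{-Z_t(g)}$ is the likelihood ratio $d\mathbb P_g/d\mathbb P_f$ of the history before round $t$.

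**Lemma 2.** *For any learner:*

*(a) With probability at least $1-\delta$, $f\in\mathcal F_t$ for all $t$.*

*(b) With probability at least $1-T^{-2}$, for all $t<T$, no $g$ with $J_t(g)>\beta_+$ belongs to $\mathcal F_t$.*

*Proof.* Fix $t$, put $n=N+t$, and take an $\epsilon$-net of size $M$ attaining $H_t$. If the net point $g'$ is within $\epsilon$ of $g$, then

$$Z_t(g)\ge Z_t(g')-\epsilon\sum|y-g'(x,a)|,\qquad J_t(g)\le J_t(g')+\epsilon n.\tag{2}$$

For $\epsilon\le1$, Jensen's inequality gives $\mathbb Ee^{\epsilon|\xi|}\le(2\sqrt e)^\epsilon\le e^{2\epsilon}$.

(a) Apply (2) and change measure to each $g'$:

$$\mathbb E_f\sup_ge^{-Z_t(g)}\le\sum_{g'}\mathbb E_{g'}e^{\epsilon\sum|y-g'|}\le Me^{2\epsilon n}\le e^{H_t}.$$

Thus $\mathbb P(f\notin\mathcal F_t)\le\delta/(2(t+1)^2)$. Sum over $t$.

(b) Except with probability $2e^{-\iota}$, we have $\sum|\xi|\le2n+\iota$ and, by Lemma 1,

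$$Z_t(g')\ge(1-\gamma)J_t(g')-2(\log M+\iota)/\gamma\quad\text{for all net points }g'.$$

Since $|y-g'|\le1+|\xi|$, (2) gives $Z_t(g)\ge(1-\gamma)J_t(g)-3\Gamma/\gamma$ for every $g$. If $J_t(g)>\beta_+$, then

$$Q_t(g)-\min Q_t\ge Z_t(g)>\log(1/\delta)+\Gamma/\gamma .$$

This exceeds the threshold defining $\mathcal F_t$. Finally, $2Te^{-\iota}\le T^{-2}$. ∎

### 7.3 Proof of Theorem 1

Work on both events of Lemma 2, and use the pessimistic rule at threshold $\beta_+$. We prove by induction that $J_t\ge I_t$ and that $\pi_t(x)=a$ for every $(x,a)\in S_t$.

Initially $J_0=I_0$. Suppose $J_t\ge I_t$ and $(x,a)\in S_t$. By Lemma 2(b), $\mathcal F_t$ is disjoint from $\mathrm{Alt}(x,a)$. Since $\mathcal F_t$ is compact and contains $f$,

$$\min_{g\in\mathcal F_t}g(x,a)>\max_{b\ne a}f(x,b)\ge\max_{b\ne a}\min_{g\in\mathcal F_t}g(x,b).$$

So $\pi_t(x)=a$. It follows that $J_{t+1}-J_t\ge I_{t+1}-I_t$, which completes the induction.

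Context $x$ therefore receives a suboptimal action under at most $\min\{T,\tau_{\beta_+}(x,a^\star(x))\}$ of the first $T$ policies. Integrate over $x$ and add $T$ times the failure probability.

Now suppose the baseline is known and $f\in\mathcal F_t$. If $\pi_t(x)\ne0$, the tie-breaking rule gives

$$f(x,\pi_t(x))\ge\min_{g\in\mathcal F_t}g(x,\pi_t(x))>f(x,0).$$

This argument holds for every true model, so HLCB is δ-safe. It also bounds the loss at $x$ by $\Delta_0(x)$. ∎

### 7.4 Proof of Theorem 2

Use the safe rule at threshold $\beta_-$. Let $E_t$ be the event that $(x_s,a_s)\in S_s$ for all $s<t$.

Fix $(x,a)\notin S_t$. Then $a\ne0$, and some $g$ has $g(x,a)\le g(x,0)$ and $I_t(g)\le\beta_-$. Apply Lemma 1 with $h=f-g$ offline and

$$h_s(z)=(f-g)(z,\pi_s(z))\,\mathbf 1\{(z,\pi_s(z))\in S_s\}$$

online. Denote the resulting sums by $\tilde Z$ and $\tilde J$. We always have $\tilde J\le I_t(g)\le\beta_-$, and on $E_t$ we have $\tilde Z=Z_t(g)$.

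Put $v=(1+\gamma)\beta_-+2\iota/\gamma$, so that $v\le\log(1/\delta)-\iota$. A change of measure and δ-safety give

$$\mathbb P_f(E_t,\ \pi_t(x)=a)\le e^v\,\mathbb P_g(\pi_t(x)=a)+\mathbb P_f(\tilde Z>v)\le2e^{-\iota}.$$

The context $x_t$ is independent of $E_t$ and $\pi_t$. Integrating over it and summing over actions yields $\mathbb P_f(E_t\setminus E_{t+1})\le2Ke^{-\iota}$. Hence $\mathbb P_f(E_T^c)\le T^{-2}$.

On $E_T$, round $t$ costs at least $\Delta(x_t)$ whenever $t<\sigma_{\beta_-}(x_t,a^\star(x_t))$. Taking expectations and subtracting $T\,\mathbb P_f(E_T^c)$ proves the lower bound.

For the converse, consider the learner that plays $a=t\bmod K$ if $(x_t,a)$ is certified, and the baseline otherwise. It is δ-safe by Lemma 2(a).

Use the safe rule at threshold $\beta_+$ and work on the event of Lemma 2(b). If $J_{Kj}\ge I_j$, then all pairs in $S_j$ are certified in every round from $Kj$ to $T-1$. The next $K$ rounds propose each action once, so $J_{K(j+1)}\ge I_{j+1}$ whenever $K(j+1)<T$. Induction on $j$ finishes the proof. ∎

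### 7.5 Proof of Theorem 3

Baseline pairs add no evidence because the baseline is known. Let $a\ne0$.

- If $f(x,a)\le f(x,0)$, then $f\in\mathrm{Alt}(x,a)$ under both rules, so the pair never arrives.
- Otherwise, $\max_{b\ne a}f(x,b)=f(x,0)=g(x,0)$ for all $g$, so the two alternative sets are equal.

By induction, the two processes have the same evidence and the same non-baseline arrival times.

Where $\Delta_0>0$ we have $\Delta=\Delta_0$. Elsewhere $a^\star=0$ and $\sigma_\beta(x,0)=0$. The integrals in Theorems 1 and 2 are therefore $\Phi(\beta_+)$ and $\Phi(\beta_-)$, where

$$\Phi(\beta)=\int\Delta_0(x)\min\{T,\tau_\beta(x,a^\star(x))\}\,dP(x)$$

is nondecreasing.

(a) Take $\gamma=\varepsilon/8$ and write $\Lambda=\log(1/\delta)$. The hypothesis gives $4\Gamma/\gamma\le\gamma\Lambda$. Hence

$$\beta_+(\delta)\le\frac{1+\gamma}{1-\gamma}\Lambda\le\frac{1+7\gamma}{1+\gamma}\Lambda\le\beta_-(\delta^{1+\varepsilon}).$$

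Combine Theorems 1 and 2, noting that $\delta T\le1/T$.

(b) Let $(I,\tau)$ be the pessimistic process for $\mathsf A$'s offline design at threshold $\beta_-$. Let $(I',\tau')$ be the process for HLCB's design at threshold $\beta_+$. We prove $\tau'\le\lceil c\tau\rceil$ by induction on the value of $\tau$.

Suppose $\tau(x,a)=t$. Every pair with $\tau<t$ satisfies $(\lceil ct\rceil-\tau')_+\ge c(t-\tau)-1$. At most one action arrives at each context. By (1), every $g\in\mathrm{Alt}(x,a)$ thus has

$$I'_{\lceil ct\rceil}(g)\ge cI_t(g)-\tfrac12>c\beta_--\tfrac12=\beta_+.$$

This proves the claim. HLCB's integral is therefore at most $c$ times $\mathsf A$'s, plus one. Apply Theorems 1 and 2, noting that $\beta_->0$ implies $\delta T\le1$. ∎

### 7.6 Proof of Theorem 4

Let $S_\infty=\bigcup_tS_t$ and take $(x,a)\notin S_\infty$. The sets $\{g\in\mathrm{Alt}(x,a):I_t(g)\le\beta\}$ are nonempty, compact and decreasing. Choose $g$ in their intersection.

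The increments of $I_t(g)$ are nonnegative, nondecreasing and summable, so they all vanish. Thus $g=f$ almost everywhere on $S_\infty$, and $S_\infty$ is a trap.

Now let $S$ be any trap, and suppose $S_s\subseteq S$ for all $s<t$. For a pair outside $S$, the model supplied by the definition has $I_t(g)=I_0(g)\le\beta$. Hence $S_t\subseteq S$, and by induction $S_\infty\subseteq S$.

For the last assertion, divide the integrals by $T$ and apply dominated convergence. ∎

### 7.7 Proof of Theorem 5 and the Upper Bound in Theorem 6

Put $m=C_1\ell$, with $C_1$ sufficiently large, and let $r(y)=\Delta(y)/32$. The function $\Delta$ is 2-Lipschitz. The bounds $L_t$ and $U_t$ are 1-Lipschitz in $x$ whenever finite.

**Two good events.** The successive noises attached to a fixed cube and action are i.i.d. standard Gaussian, since each pair is selected before its noise is drawn. The probability that some running noise average exceeds its width $w$ in absolute value is at most

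$$\sum_{k\ge0}\sum_{n\ge1}\frac{\delta}{4\cdot2^kn^2}<\delta.$$

Outside this event, $L_t\le f\le U_t$ at all times. This holds for any true model, so Safe Local LCB is δ-safe.

Next consider all dyadic cubes of side at least $1/(64T)$ and all intervals of rounds in $[0,T)$. Whenever the expected number of contexts in the cube during the interval is at least $m$, require that at least half that number occur. By Chernoff's bound, this fails with probability at most $2(64T)^dT^2e^{-m/8}\le\delta$. We work on both events from now on.

**Local accuracy.** Suppose that $\Delta(y)>0$ and that, at a time $t<T$, the ball $B(y,r(y))$ holds at least $m/\Delta(y)^2$ observations of action $a$. We claim that

$$f(y,a)-8r(y)\le L_t(y,a)\le U_t(y,a)\le f(y,a)+8r(y).\tag{3}$$

Write $r=r(y)$. The ball meets at most $3^d$ dyadic cubes of side $2^{-k}\in[r,2r)$. One of them holds $n\ge m/(3^d\Delta(y)^2)$ observations of $a$.

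We have $n\le N+T$ and $2^k\le32/\Delta(y)\le32\sqrt{N+T}$. The logarithm in $w$ is therefore at most $\ell$ times a constant depending only on $d$. For large $C_1$ this gives $w\le r$. Every point of the cube is within $3r$ of $y$, so both bounds are within $6r+2w\le8r$ of $f(y,a)$. This proves (3).

Call $y$ *settled* once the hypothesis of (3) holds for $a=a^\star(y)$. Every $m$-seed is settled at time 0, and settled points stay settled. By (3), a settled point satisfies both conclusions of Theorem 5.

**One step of propagation.** Let $y$ be settled, and let $\|y'-y\|\le r=r(y)$. For Safe Local LCB, assume $a^\star(y)=1$. Then $a^\star(y')=a^\star(y)$, and $r'=r(y')$ lies in $[15r/16,17r/16]$.

For every $x\in B(y',r')$ we have $\|x-y\|\le3r$. Therefore

$$L_t(x,a^\star(y))\ge f^\star(y)-11r,\qquad L_t(x,a)\le f^\star(y)-29r\quad(a\ne a^\star(y)).$$

So Local LCB plays $a^\star(y)$ throughout this ball.

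Put $n'=\lceil m/\Delta(y')^2\rceil$. Safe Local LCB plays the baseline in the ball at most $n'$ more times. Indeed, after that many plays, (3) applied at $y'$ gives

$$U_t(x,0)\le f(y',0)+9r'\le f^\star(y)-21r<L_t(x,1).$$

For either algorithm, $y'$ is thus settled once $2n'$ further contexts have fallen in $B(y',r')$.

This ball contains a dyadic cube of side greater than $\Delta(y')/64$. During

$$\left\lceil \frac{8m\,64^d}{p_-\,\Delta(y')^{d+2}}\right\rceil\le C\ell\,\Delta(y')^{-(d+2)}\tag{4}$$

rounds, the expected number of contexts in that cube is at least $4n'$. If these rounds fit before $T$, then $\Delta(y')\ge1/T$ and the second good event applies. Hence (4) bounds the additional time needed to settle $y'$.

**Following a curve.** Suppose $G_m(x)<\infty$. Choose a curve from an $m$-seed to $x$ with $\int\Delta^{-(d+3)}ds\le G_m(x)$. The gap is bounded away from zero on this curve, since a zero of the Lipschitz function $\Delta$ would make the integral diverge.

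Start at the seed $y_0$. Obtain $y_{j+1}$ by moving arclength $r(y_j)$ along the curve, stopping at $x$. Each full step contributes at least $c\,\Delta(y_{j+1})^{-(d+2)}$ to the integral. By (4), the last step takes at most $C\ell\Delta(x)^{-(d+2)}$ rounds.

Summing (4) shows that $x$ is settled at every $t<T$ with $t\ge C\ell G_m(x)$. This proves Theorem 5. The same settling bound holds for Safe Local LCB on $\{\Delta_0>0\}$.

**Regret of Safe Local LCB.** On the good events, regret arises only from baseline plays in $\{\Delta_0>0\}$. Plays at unsettled contexts contribute at most $C\int\Delta_0\min\{T,\ell G_m\}\,dP$.

For the remaining plays, partition $\{\Delta_0>0\}$ into maximal dyadic cubes $Q$ whose side satisfies $s_Q\le\inf_Q\Delta_0/32$. Maximality and the Lipschitz property give $32s_Q\le\Delta_0\le68s_Q$ on $Q$.

Once $Q$ holds $\lceil m/(32s_Q)^2\rceil$ baseline observations, (3) applies to both actions at each settled point of $Q$. Such points then receive action 1. Since $P(Q)\ge p_-s_Q^d$, the remaining expected regret is at most

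$$C\sum_Qs_Q\min\{TP(Q),\,m/s_Q^2\}\le C\int\Delta_0\min\{T,\ell\Delta^{-(d+2)}\}\,dP.$$

Use $\Delta^{-(d+2)}\le G_m$ and add $2\delta T$ for the failure events. ∎

### 7.8 Proof of the Lower Bound in Theorem 6

Take $\gamma=1/2$. The condition on δ gives $\beta:=\beta_-\ge\ell/4$. Write $\sigma(x)=\sigma_\beta(x,1)$ and $G=G_{c_1\ell}$. By Theorem 2, it suffices to prove $\sigma(x)\ge c\beta G(x)$ for $x\in W$ with $\Delta_0(x)>0$.

**An alternative model.** For any $x$ with $\Delta_0(x)>0$, define

$$g_x(\cdot,0)=f(\cdot,0),\qquad g_x(y,1)=\min\{f(y,1),\ f(x,0)+\|y-x\|\}.$$

Then $g_x\in\mathrm{Alt}(x,1)$. Let $V(x)$ be the set on which $g_x(\cdot,1)\ne f(\cdot,1)$. For $y\in V(x)$,

$$0<(f-g_x)(y,1)\le\Delta(x)-\eta\|y-x\|.\tag{5}$$

In particular, $V(x)\subseteq B(x,\Delta(x)/\eta)$.

Let $y\in V(x)$, put $\rho=\|y-x\|$, and let $z$ lie on the segment from $x$ to $y$. Then

$$f(z,1)-f(z,0)\ge f(y,1)-f(x,0)-(1-\eta)\rho\ge\eta\rho.$$

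This advantage is also within $2\rho$ of $\Delta(x)$. Hence action 1 is optimal on the whole segment, and

$$\eta\Delta(x)/3\le\Delta(z)\le3\Delta(x)/\eta.\tag{6}$$

Appending the segment to a curve ending at $y$ gives

$$G(x)\le G(y)+C\Delta(x)^{-(d+2)}\qquad(y\in V(x)).\tag{7}$$

**Contexts supported by offline data.** Let $O=\{x:\Delta_0(x)>0,\ I_0(g_x)>\beta/2\}$. If $x\in O$, then by (5), $V(x)$ holds more than $\beta/\Delta(x)^2$ offline observations of action 1.

Cover $B(x,\Delta(x)/\eta)$ by a constant number of cells of diameter at most $\eta\Delta(x)/96$. One cell holds at least $c\beta/\Delta(x)^2$ of these observations. Let $y\in V(x)$ be the location of one of them.

By (6), the cell lies in $B(y,\Delta(y)/32)$, and $y$ is a $c_1\ell$-seed if $c_1$ is small enough. Consequently $O\cap W=\emptyset$. By (6) and (7),

$$G(x)\le C\Delta(x)^{-(d+2)}\qquad(x\in O).\tag{8}$$

**All other contexts.** Let $x\notin O$ have $\Delta_0(x)>0$ and $\sigma(x)<\infty$. By (1) and (5),

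$$\beta<I_{\sigma(x)}(g_x)\le\frac\beta2+C\Delta(x)^{d+2}\Big(\sigma(x)-\min_{y\in V(x)}\sigma(y)\Big).$$

The minimum is attained because arrival times are integers or infinite, and $x\in V(x)$. Thus some $y\in V(x)$ satisfies

$$\sigma(x)\ge\sigma(y)+c\beta\Delta(x)^{-(d+2)}.\tag{9}$$

We now prove $\sigma(x)\ge c'\beta G(x)$ by induction on $\sigma(x)$, for a sufficiently small constant $c'$.

- If $y\in O$, then (6)–(8) give $G(x)\le C\Delta(x)^{-(d+2)}$, and (9) proves the claim.
- If $y\notin O$, the induction hypothesis gives $\sigma(y)\ge c'\beta G(y)$. Then (7) and (9) prove the claim.

The claim is trivial when $\sigma(x)=\infty$. ∎

### 7.9 Proofs of the Corollaries

**Corollary 1.** Work on the event of Theorem 5. Fix $x$ and $h\in(0,1]$. Let $y$ be the point at arclength $h$ on the access curve from $x$, or its terminal seed if the curve is shorter. In both cases,

$$G_{C_1\ell}(y)\le(\kappa h)^{-(d+2)}+\int_h^\infty(\kappa s)^{-(d+3)}ds\le Ch^{-(d+2)}.$$

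For $t\ge1$, take $h=h_t=(C\ell/t)^{1/(d+2)}$ with $C$ large, and suppose $h_t\le1$. Theorem 5 then applies at $y$. Since $L_t$ is valid and 1-Lipschitz,

$$f^\star(x)-f(x,\pi_t(x))\le f^\star(x)-L_t(x,a^\star(y))\le2h+\frac{\Delta(y)}4\le\frac{5h}2+\frac{\Delta(x)}4.$$

If $\Delta(x)>4h$, the right side is less than $\Delta(x)$, so the action is optimal. Otherwise the loss is at most $4h$.

Round $t$ therefore costs at most $M_0(4h_t)^{1+\theta}$ on average over contexts. This also holds when $h_t>1$, because $M_0\ge1$. Sum over $t$, using $(1+\theta)/(d+2)\le2/3$, and add the cost of round 0 and of the failure event. ∎

**Corollary 2.** The origin is a $C_1\ell$-seed. If $\Delta_0(x)>0$, quasi-concavity shows that the advantage is at least $\Delta_0(x)/8$ on the segment from the origin to $x$. Hence $G_{C_1\ell}(x)\le C\Delta_0(x)^{-(d+3)}$. The upper bound follows from Theorem 6 and

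$$u\min\{T,\ell u^{-(d+3)}\}\le\ell^{\frac1{d+3}}T^{\frac{d+2}{d+3}}\qquad(u>0).$$

For the lower bound, put $u=\frac18(\ell/T)^{1/(d+3)}$ and take

$$f(x,0)=\tfrac12,\qquad f(x,1)=\tfrac12+\max\{u,\tfrac18-\tfrac12\|x\|\}.$$

This instance belongs to the stated family. Every seed lies within $1/256$ of the origin, and $\Delta(x)=u$ when $\|x\|\ge1/4$.

With $\eta=1/2$, every $x$ with $\|x\|\ge1/2$ belongs to $W$ and satisfies $\ell G_{c_1\ell}(x)\ge\ell u^{-(d+3)}/4\ge T$. These contexts have probability at least $p_-/2$. Theorem 6 gives $R_T\ge cuT-1/T$, which has the required order. ∎
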